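# A soft threshold makes the radial Ornstein–Uhlenbeck neuron fire most regularly

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the firing mechanism that minimizes the interspike interval variance, at a prescribed mean, of the radial Ornstein–Uhlenbeck integrate-and-fire neuron reset to the origin. The minimum is taken over hard thresholds and state-dependent hazards, which may be measures but are bounded near the reset point. For every mean there is exactly one minimizer, and it is never a hard threshold. It is silent below a level $a$ and has a partially absorbing threshold at $a$. Beyond $a$ it has a smooth positive hazard, which diverges like $21/(S-r)^2$ at a finite level $S$. The same holds for reflected Brownian motion, where the solution is explicit and lowers the squared coefficient of variation from $2/3$ to about $0.5946$.

## 1. Introduction

A stochastic leaky integrate-and-fire (LIF) neuron consists of a diffusion, which describes the cell between spikes, and a rule that says when it fires. The classical rule is a hard threshold. The usual alternative is a soft threshold, under which spikes occur at a hazard rate depending on the current state [9, 10].

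Ditlevsen and Greenwood [6], using the averaging theorem of [3], approximated the subthreshold amplitude of the stochastic Morris–Lecar (ML) neuron by a radial Ornstein–Uhlenbeck (OU) process. The same was later done for the FitzHugh–Nagumo neuron [12]. This reduction fixes the diffusion but leaves the firing rule to be chosen. In [6] a logistic hazard, an exponential hazard and a hard threshold are tried. The hard threshold, adjusted to the mean interspike interval (ISI), is reported to give too heavy a right tail. One might expect the opposite, since a soft threshold adds a second source of randomness. This suggests a question: at a given firing rate, which mechanism makes this neuron most regular?

In Section 3 we show that every sufficiently narrow soft threshold has a smaller ISI variance than the hard threshold with the same mean. In Sections 4 and 5 we minimize the variance over all the mechanisms defined in Section 2, with reset to the origin. The minimizer consists of a silent zone, a partially absorbing threshold, and a hazard with an inverse square singularity whose coefficient does not depend on the firing rate. Section 6 proves that it is unique. Section 7 gives it in closed form for the model without drift.

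The advantage of a soft threshold can be seen informally. Raising a hard threshold lengthens the ISI by a very variable amount, because a path that has almost reached the threshold may fall back and start again. A soft threshold mostly fires such paths before they fall back, and compensates by letting paths that move upward go further. The time gained in this way is much less variable.

The main step of the proof is to treat the mean time to firing, as a function of the starting point, as a control. The hazard then drops out of the equation for the second moment. We replace the requirement that the hazard be nonnegative by a weaker obstacle condition, solve the weaker problem, and prove that its solution has a nonnegative hazard after all. The elimination of the hazard is a Doob transform of the kind used for Schrödinger operators in [2], and the optimality condition is a case of Pontryagin's principle [11].

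The closest earlier results that we know concern other problems. Aldous and Shepp [1] found the least variable absorption time of a Markov chain with a given number of states. There all the dynamics may be chosen, whereas here only the killing may. Henrot, Lucardesi and Philippin [8] used small holes to show, under a differentiability assumption, that a smooth domain cannot maximize the product of its principal eigenvalue and its largest mean exit time. That result is related in spirit to Section 3. Thresholds that fluctuate in time are studied in [5].

## 2. The radial OU model and its firing mechanisms

With time measured in units of the inverse leak rate, the LIF process of [6] is

$$dR_t=\Big(\frac1{2R_t}-R_t\Big)dt+dB_t,\qquad R_0=0. \tag{1}$$

Its generator is $L/2$, where

$$Lf=f''+bf'=\frac{(\rho f')'}{\rho},\qquad \rho(r)=re^{-r^2},\qquad b(r)=\frac1r-2r .$$

Alongside (1) we treat the *driftless model*, Brownian motion reflected at $0$, for which $\rho=1$ and $b=0$. Everything in Sections 2–6 applies to both models.

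Let $M(r)=\int_0^r\rho(x)^{-1}\int_0^x\rho(z)\,dz\,dx$. Then $LM=1$, and $2M(r)$ is the mean time to reach $r$. In both models $\rho$ is bounded, $b$ is convex and nonincreasing, and for $r\ge1$ we have $-2r\le b\le0$ and $|b'|\le3$. Moreover,

$$bM'\le\tfrac12\quad\text{and}\quad b^2M\le\tfrac14\qquad\text{wherever } b>0. \tag{2}$$

Indeed, for (1) we have $M'=(e^{r^2}-1)/(2r)\le re^{r^2}/2$, so $bM'\le(1-2r^2)e^{r^2}/2\le1/2$. The second bound follows from $M\le rM'/2$ and $b\le1/r$.

A **firing mechanism** is a pair $(S,\mu)$. Here $S\in(0,\infty]$, and $\mu$ is a nonnegative measure on $[0,S)$ that is finite on compact sets and has a bounded density near $0$. Let $\ell_t^r$ be the occupation density of $R$ with respect to $dr$. The firing time $T$ is the first time that either $R$ reaches $S$ or $\int\ell_t^r\,\mu(dr)$ exceeds an independent unit exponential variable.

A hard threshold is the case $\mu=0$, and a hazard rate $\alpha(r)$ is the case $\mu(dr)=\alpha(r)\,dr$. An atom of $\mu$ is a partially absorbing threshold, the limit of tall narrow hazard rates. All three mechanisms of [6] are included.

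We fix $m>0$ and consider mechanisms with $E(T)=2m$ and finite variance. Put

$$V=2\mu,\qquad u(r)=\tfrac12E_r(T),\qquad v(r)=\tfrac18E_r(T^2),$$

where the subscript is the starting point. By Kac's moment formula and the standard theory of killed diffusions [4, 7], $u$ and $v$ are positive and continuous on $[0,S)$, and in the sense of measures

$$Lu=Vu-1,\qquad Lv=Vv-u,\qquad (\rho u')(0+)=(\rho v')(0+)=0. \tag{3}$$

We write $\varphi$ for the solution of $L\varphi=V\varphi$ with $\varphi(0)=1$ and $(\rho\varphi')(0+)=0$. It is nondecreasing. The letter $C$ denotes constants whose value may change.

## 3. Softening a hard threshold

In this Section we relate the ISI variance to the position $F=R_T$ at which firing occurs. Let $M_2$ solve $LM_2=M$ with $M_2(0)=M_2'(0)=0$. The processes $2M(R_t)-t$ and $8M_2(R_t)-4tM(R_t)+t^2$ are local martingales. When $S<\infty$, optional stopping gives $E(M(F))=m$ and

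$$\operatorname{Var}(T)=4m^2-8E(M_2(F))+4\operatorname{Cov}(T,M(F)). \tag{4}$$

Spreading out $F$ increases $E(M_2(F))$ but creates a covariance. For a narrow threshold the first effect is the larger.

**Proposition 1.** *Let $M(S_0)=m$. There is $\delta>0$ such that every mechanism with mean $2m$, $S\le S_0+\delta$, $\mu([0,S_0-\delta))=0$ and $\mu\neq0$ has a strictly smaller variance than the hard threshold at $S_0$.*

*Proof.* The ratio $M_2'/M'=\int_0^r\rho M/\int_0^r\rho$ has a positive derivative. Thus $M_2$ is a strongly convex function of $M$ near $S_0$, and

$$E(M_2(F))\ge M_2(S_0)+c\operatorname{Var}(F),$$

with $c>0$ independent of small $\delta$.

Let $G$ be the decreasing solution of $LG=VG$ that vanishes at $S$, normalized by $\rho(\varphi'G-\varphi G')=1$. The Green function of the killed process with respect to $2\rho(z)\,dz$ is $\varphi(x\wedge z)G(x\vee z)$. The Markov property therefore gives

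$$A(x):=E(T\mid F=x)=2\int_0^x\rho\varphi G+\frac{2\varphi(x)}{G(x)}\int_x^S\rho G^2 .$$

If $F=S$ has positive probability, this probability is $\varphi(z)/\varphi(S-)$ for a start at $z$, and the formula extends to $x=S$ by continuity. Differentiating,

$$0\le A'(x)=\frac{2}{\rho(x)G(x)^2}\int_x^S\rho G^2\le C\delta\qquad (S_0-\delta\le x<S).$$

Hence $\operatorname{Cov}(T,M(F))=\operatorname{Cov}(A(F),M(F))\le C\delta\operatorname{Var}(F)$. Since $\mu\neq0$ implies $\operatorname{Var}(F)>0$, the claim follows from (4). ∎

## 4. The mean time to firing as a control

In this Section we remove the hazard from the problem. By (3), $(\rho(u+M)')'=\rho Vu\ge0$, so

$$u\ge\psi:=m-M .$$

Put $y=v/u$ and $P=\rho(vu'-uv')$. Then (3) gives

$$y'=-\frac{P}{\rho u^2},\qquad P'=\rho u(u-y),\qquad P(0)=0, \tag{5}$$

and $\operatorname{Var}(T)=4m(2y(0)-m)$. We have to minimize $y(0)$.

A **control** on an interval $[0,S)$ is a measurable function $u\ge\psi$ such that $\inf_{[0,r]}u>0$ and $\int_0^r\rho u^2<\infty$ for all $r<S$. A **path** is a control together with a locally absolutely continuous solution $(y,P)$ of (5). It is **complete** if $y>0$ and $\liminf_{r\uparrow S}P(r)\le0$.

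Every mechanism gives a complete path. Otherwise $P\ge\delta>0$ near $S$, so $y$ is bounded and $\int^S(\rho u^2)^{-1}<\infty$. If $S<\infty$, this contradicts $u\le M(S)-M$. If $S=\infty$, it contradicts the boundedness of $\rho$ and of $u$, since $u\le2y$ by Jensen's inequality.

Let $y_*$ be the infimum of $y(0)$ over complete paths, and call a complete path with $y(0)=y_*$ **optimal**. For the hard threshold, $u<m$ on $(0,S)$, so $v(0)<mu(0)$. Hence $y_*<m$.

### 4.1. Existence of an optimal path

The integral form of (5) is

$$y(r)=y(0)-\int_0^rK(r,x)\,(u(x)-y(x))\,dx,\qquad K(r,x)=\rho(x)u(x)\int_x^r\frac{dz}{\rho u^2}. \tag{6}$$

On compact intervals $0\le K\le C\rho(x)u(x)(1+|\log x|)$, which is integrable. By Gronwall's inequality a path is determined by its control and $y(0)$, and it changes continuously when $y(0)$ is varied.

**Lemma 1.** *Every path with $y(0)=y_*$ has $P\ge0$.*

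*Proof.* Otherwise let $r_0=\inf\{r:P(r)<0\}$. On $[0,r_0]$ the function $y$ is nonincreasing. Also $y(r_0)>0$, or else $P$ would increase just after $r_0$. So there is $r_1$ with $y>0$ on $[0,r_1]$ and $P(r_1)<0$. Both properties persist when $y(0)$ is lowered slightly. This gives a complete path on $[0,r_1)$ starting below $y_*$, a contradiction. ∎

For a complete path with $P\ge0$, integration of $PP'$ gives

$$\tfrac12P(r)^2=\int_r^S\rho^2u^3(y-u)\,|y'|\,dx\le Cy(r)^5, \tag{7}$$

because $u^3(y-u)\le 27y^4/256$.

**Lemma 2.** *An optimal path exists.*

*Proof.* Take complete paths $(u_n,y_n,P_n)$ with $y_n(0)\to y_*$ and $y_n(0)\le m'<m$. Cut each at the first positive zero of $P_n$, if there is one. Then $P_n>0$ and $y_n$ decreases on $(0,S_n)$. Since $P_n$ increases while $\psi>m'$, we have $S_n\ge r_0$, where $\psi(r_0)=m'$. By (5) and (7),

$$\int_0^r\rho u_n^2\le2P_n(r)+\int_0^r\rho y_n^2\le C(1+r).$$

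Put $w_n=\max(u_n,y_n/2)$, so that $w_n(w_n-y_n)\le u_n(u_n-y_n)$. Along a subsequence, $S_n\to S_\infty\le\infty$, $y_n\to\bar y$ pointwise, and $w_n\to u$ weakly in $L^2(\rho\,dr)$ on compact subsets of $[0,S_\infty)$. Then $u\ge\max(\psi,\bar y/2)$ and

$$\bar P(r):=\int_0^r\rho u(u-\bar y)\le\liminf_nP_n(r).$$

For $n\ge N$ we have $-y_n'\ge(\inf_{j\ge N}P_j)/(\rho w_n^2)$. For $g\ge0$ the functional $w\mapsto\int g/w^2$ is convex and, by Fatou's lemma, lower semicontinuous, hence weakly so. Letting first $n$ and then $N$ tend to infinity,

$$\bar y(r)-\bar y(r')\ge\int_r^{r'}\frac{\max(\bar P,0)}{\rho u^2}\qquad(0\le r<r'<S_\infty). \tag{8}$$

Let $S=\sup\{r<S_\infty:\bar y(r)>0\}$. As $\bar P>0$ on $(0,r_0)$, (8) gives $S\ge r_0$, and $u$ is a control on $[0,S)$. We claim that $\liminf_{r\uparrow S}\bar P\le0$.

- If $S<S_\infty$, then (7) gives $\bar P\le0$ to the right of $S$, and $\bar P$ is continuous.
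- If $S=S_\infty<\infty$, then $P_n'\ge-C$ gives $P_n(r)\le C(S_n-r)$, so $\bar P(r)\le C(S-r)$.
- If $S=\infty$, the Cauchy–Schwarz inequality gives $\int_r^{2r}(\rho u^2)^{-1}\ge r^2/(C(1+r))$, and the claim follows from (8).

By (8), the term $\int Ku$ in (6) is finite and $\bar y$ is a subsolution of (6). The solution with $y(0)=y_*$ therefore satisfies $y\ge\bar y>0$ and $P\le\bar P$. It is complete. ∎

### 4.2. The optimality condition

From now on $(u,y,P)$ is any optimal path.

**Lemma 3.** *There is a positive function $Y$ on $(0,S)$ with*

$$Y'=\frac{Y^2}{\rho u^2}-\rho u,\qquad P<yY, \tag{9}$$

*such that every path $(\tilde u,\tilde y,\tilde P)$ with $\tilde y(0)=y_*$ satisfies*

$$\tilde P-P\ge Y(\tilde y-y) \tag{10}$$

*on the common interval. Furthermore, almost everywhere,*

$$u=\max(\psi,U),\qquad\text{where } U\ge y/2 \text{ solves }\ U^3(2U-y)=2YP/\rho^2. \tag{11}$$

*Proof.* Choose $r_n\uparrow S$ with $P(r_n)\to0$. Let $(f_n,H_n)$ solve

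$$f'=-\frac{H}{\rho u^2},\qquad H'=-\rho uf,$$

with $H_n(r_n)=0<f_n(r_n)$, normalized by $f_n+H_n=1$ at a fixed point. Both functions are positive and decreasing on $(0,r_n)$. A subsequence converges to a nonzero solution $(f,H)$ on $(0,S)$ with nonnegative, nonincreasing components. If one component vanished somewhere, both would vanish from there on, and hence everywhere. So both are positive.

Put $Y=H/f$, which solves the equation in (9). The function $Hy-fP$ has derivative $-\rho u^2f<0$ and a nonnegative lower limit along $r_n$. It is therefore positive, which is the inequality in (9).

To prove (10) at a point $r$, continue the second path beyond $r$ with the control $u$. Then $f_n(\tilde P-P)-H_n(\tilde y-y)$ is constant on $[r,r_n]$. If (10) fails at $r$, these constants converge to a negative number. Since $0<f_n(r_n)\le C$ and $P(r_n)\to0$, we get $\tilde P(r_n)<0$ for large $n$, contrary to Lemma 1.

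Finally, let $r$ be a Lebesgue point of $u$, $u^2$ and $u^{-2}$. Replace $u$ on $[r,r+h]$ by a constant $c>\max(\psi(r),0)$, apply (10) at $r+h$, and let $h\to0$. It follows that $u(r)$ minimizes the strictly convex function $c(c-y)+YP/(\rho^2c^2)$ over positive $c\ge\psi(r)$. This is (11). ∎

We take (11) to hold everywhere. Then $u$ is continuous, and $y$, $P$, $Y$ and $U$ are $C^1$ on $(0,S)$. A component of the open set $\{U>\psi\}$ is called a **free arc**.

The passage from (3) to (5) can be reversed. If $u$ is piecewise smooth and $v=uy$, then (5) gives

$$\rho v'=\rho u'y-P/u,\qquad Lv=\frac{Lu+1}{u}\,v-u. \tag{12}$$

**Lemma 4.** *(a) $P>0$ on $(0,S)$. If $S<\infty$, then $y(S-)=0$ and $\psi(S)\le0$. (b) $U<\psi$ near $0$. (c) There is a free arc.*

*Proof.* (a) Suppose $P(r_1-)=0$ for some finite $r_1\in(0,S]$. If $S<\infty$ this holds for $r_1=S$, since $P'\ge-C$. Put $y_1=y(r_1-)$. As $P\ge0$, we have $u\le y$ at points arbitrarily close to $r_1$, so $\psi(r_1)\le y_1$.

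If $y_1>0$, continue from $r_1$ with the control $\max(\psi,y_1/2)$. Since $y'(r_1)=0>\psi'(r_1)$, this control lies below $y$ just after $r_1$. Then $P$ becomes negative, contrary to Lemma 1. Hence $y_1=0$ and $r_1=S$.

(b) Since $Y'\ge-\rho u$, the limit $Y(0+)$ exists and is finite. It suffices to show $YP/\rho^2\to0$, for then $U\to y_*/2<m$. In the driftless model this is immediate.

For (1), formula (11) gives $u^2\le m^2+\sqrt{2YP}/\rho$, so $P'\le m^2r+C\sqrt P$ near $0$. Thus $P=O(r^2)$ and $u$ is bounded near $0$. By (9), $Y^2/(\rho u^2)$ is integrable at $0$, while $1/(\rho u^2)$ is not. Hence $Y(0+)=0$, as required.

(c) Otherwise $u=\psi>0$ on $[0,S)$. Then $S<\infty$, and $\psi(S)=0$ by (a). So $v=uy\le2\psi^2$ vanishes to second order at $S$. But (12) gives $(\rho v')(S)=-\int_0^S\rho\psi<0$, a contradiction. ∎

## 5. Identification of the most regular firing mechanism

In this Section we show that an optimal path comes from a firing mechanism, and find its form. Put

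$$k=-y'>0,\qquad \theta=1-\frac{y}{2U}\in(0,1),\qquad \gamma=3\theta-1,\qquad D=3\theta+1 .$$

On a free arc $u=U$. There (5), (9) and (11) give $P=\rho u^2k$, $\theta u^4=YP/\rho^2$, $Y=\theta\rho u^2/k$ and $k^2<\theta y$. Consequently

$$\frac{P'}{P}=\frac{2\theta-1}{k},\qquad \frac{Y'}{Y}=\frac\theta k-\frac k{\theta u},\qquad \theta'=\frac k{2u}+(1-\theta)\frac{u'}u .$$

Logarithmic differentiation of $P=\rho u^2k$ and of $\theta u^4=YP/\rho^2$ yields a closed system, in which $\theta=1-y/(2u)$:

$$y'=-k,\qquad k'=2\theta-1-bk-\frac{2ku'}u,\qquad Du'=\frac{\theta\gamma u}{k}-2\theta bu-\frac{3k}2 . \tag{13}$$

In particular, $u$ is smooth on a free arc, up to and including its left endpoint. We shall use the dimensionless quantities

$$\varepsilon=\frac{k^2}{2\theta u}\in(0,1-\theta),\qquad \nu=-\frac{ku'}{\theta u},\qquad \xi=bk,\qquad \beta=k^2|b'| .$$

In these terms,

$$D\nu=2\xi-\gamma+3\varepsilon,\qquad Dk\,\Big(\log\frac\theta{1-\theta}\Big)'=\gamma\Big(1+\frac{2\varepsilon}{1-\theta}\Big)-2\xi . \tag{14}$$

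### 5.1. The sign of the hazard

The hazard will be $(Lu+1)/(2u)$. To control its sign we need one more inequality, obtained by comparing the path with a constant control.

**Lemma 5.** *At a point of a free arc, or at its left endpoint, where $s:=1-2\theta>0$,*

$$\beta+2\theta\varepsilon\ge s(s+\xi). \tag{15}$$

*Proof.* Call the point $r_1$, and continue from it on $[r_1,\infty)$ with the constant control $u_1=u(r_1)$. This is allowed because $\psi$ decreases. Along the continuation put $k=P/(\rho u_1^2)$ and $s=y/u_1-1$, which agree at $r_1$ with their previous meanings. Then $k'=-bk-s$ and $s'=-k/u_1$, and $k\ge0$ by Lemma 1.

Let $g_1>0$ solve $g_1(g_1+b(r_1))=|b'(r_1)|+1/u_1$, and put $g(r)=g_1+|b'(r_1)|(r-r_1)$. Since $b$ is convex, $g+b\ge g_1+b(r_1)>0$, and hence $g(g+b)\ge g'+1/u_1$. Therefore

$$(s-gk)'=g(s-gk)+k\big(g(g+b)-g'-1/u_1\big)\ge g(s-gk).$$

If $s-gk$ were positive at $r_1$ it would tend to infinity, whereas $s-gk\le s\le s(r_1)$. So at $r_1$ we have $0<s\le g_1k$, and $s(s+bk)\le k^2g_1(g_1+b)=\beta+2\theta\varepsilon$. ∎

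Differentiating (13) once more gives

$$W:=4D\varepsilon(Lu+1)=\gamma(1-\theta)-2\theta D\nu+(1-6\theta-3\theta^2)\nu^2+4\beta+\varepsilon(10+6\theta+2\gamma\nu-3\varepsilon). \tag{16}$$

This computation, and the elementary estimates that prove the next Lemma, are given in the Appendix.

**Lemma 6.** *On a free arc, including its left endpoint: (a) if $u'=0$, then $u''>0$; (b) if $-M'\le u'\le0$, then $Lu+1>0$.*

### 5.2. The end of the path

**Lemma 7.** *If a free arc extends to $S$, then $S<\infty$, and as $r\uparrow S$,*

$$\theta\to\frac13,\qquad y\sim\frac{(S-r)^2}{30},\qquad u\sim\frac{(S-r)^2}{40},\qquad k\sim\frac{S-r}{15},\qquad Lu+1\to\frac{21}{20}. \tag{17}$$

*Proof.* First, $\theta$ cannot tend to $1$. Where $\theta>1/2$ the positive function $P$ increases, and the path is complete.

Suppose $S=\infty$. Since $k^2<y<m$, we have $\int^\infty dr/k=\infty$. For $r\ge1$ we have $\xi\le0$, so by (14) a single value $\theta>1/3$ there would force $\theta\to1$. Thus $s\ge1/3$ for large $r$, and (15) gives

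$$\tfrac19\le3k^2+\frac{2k^2}y+2rk\le Ck\,(r+y^{-1/2}).$$

Hence $1/r\le C(1+y^{-1/2})|y'|$. The right side is integrable at infinity, a contradiction.

So $S<\infty$, and $y\to0$ by Lemma 4. Then $k$, $\xi$ and $\beta$ tend to $0$, and $\int^Sdr/k\ge\int^S|y'|/y=\infty$. Fix $\delta>0$, and go so close to $S$ that $|\xi|<\delta/4$ from there on. By (14), a value $\gamma\ge\delta$ would force $\theta\to1$. A value $\gamma\le-\delta$ would force $\theta\to0$, which contradicts (15). Thus $\theta\to1/3$ and $u\sim3y/4$.

The identity in (7) now gives $P^2\sim\frac{27}{640}\rho^2y^5$, that is, $k^2\sim\frac2{15}y$. Integration yields the asymptotics of $y$, $u$ and $k$. Finally $\varepsilon\to4/15$ and, by (14), $\nu\to2/5$. So (16) gives $W\to56/25$ and $Lu+1\to21/20$. ∎

Putting these facts together, we obtain the mechanism.

**Theorem 1.** *In the radial OU model (1) or the driftless model, started at $0$, let $m>0$. Among the firing mechanisms of Section 2 with $E(T)=2m$, the variance of $T$ attains its minimum. Every minimizer has $S<\infty$ and*

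$$\mu(dr)=\kappa\,\delta_a(dr)+\alpha(r)\,1_{(a,S)}(r)\,dr,\qquad 0<a<S,\quad\kappa>0,$$

*where $\alpha$ is smooth and strictly positive on $[a,S)$, and*

$$\alpha(r)\sim\frac{21}{(S-r)^2}\qquad(r\uparrow S).$$

*The function $u$ equals $m-M$ on $[0,a]$, the triple $(u,y,k)$ solves (13) on $(a,S)$, and*

$$\alpha=\frac{Lu+1}{2u},\qquad \kappa=\frac{u'(a+)+M'(a)}{2u(a)}. \tag{18}$$

*Proof.* Take any optimal path and any of its free arcs $(a,a')$. By Lemma 4 there is such an arc, and $a>0$.

We have $u'<0$ on the arc. Otherwise Lemma 6(a) would make $u$ increasing from some point on. As $\psi$ decreases, the arc would then extend to $S$, and (17) would fail.

At the left endpoint $(u+M)'(a+)\ge0$. By Lemma 6(b), $(\rho(u+M)')'=\rho(Lu+1)$ is positive as long as $(u+M)'\ge0$. Hence $(u+M)'>0$ and $Lu+1>0$ throughout the arc. So $u-\psi$ increases and $a'=S$. Since this applies to every free arc, $(a,S)$ is the only one.

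Suppose $\kappa=0$ in (18). Then $u$ is $C^1$ near $a$, so $y$, $P$, $Y$ and $U$ are $C^2$ there. At $a$, the function $U-\psi$ and its first derivative vanish, and its second derivative equals $(Lu+1)(a+)>0$. Thus $U>\psi$ just to the left of $a$, a contradiction. So $\kappa>0$.

Therefore (18) defines a mechanism, and (17) gives the asymptotics of $\alpha$. By (12), $u$ and $v=uy$ solve (3) for this mechanism, and they vanish at $S$. The true moment functions also vanish at $S$, being bounded by those of the hard threshold there. For $u$, and then for $v$, the difference is a multiple of $\varphi\ge1$ that vanishes at $S$, so it is zero.

The mechanism thus has mean $2m$ and variance $4m(2y_*-m)$. This is minimal, since every mechanism with finite variance gives a complete path. Conversely, every minimizer gives an optimal path, to which all of the above applies. ∎

## 6. Uniqueness of the mechanism

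In this Section we compare two optimal paths by means of $\Lambda=Y/P$ and $\eta=y\Lambda$. By (5) and (9),

$$\Lambda'=\frac{\Lambda^2P}{\rho u^2}-\frac\rho P\big(u+\Lambda u(u-y)\big).$$

The right side decreases in $u$ for $u\ge y/2$. Substituting $U\le u$ and using $\theta U^4=\Lambda P^2/\rho^2$, we find

$$\Lambda'\le\Lambda^{3/2}\,\frac{1-\theta}{\sqrt\theta}\Big(1-\frac2\eta\Big)=\frac{\rho\,\eta(\eta-2)}{4\Lambda(1-\theta)P}, \tag{19}$$

with equality on the free arc. On that arc, moreover,

$$\eta=\frac{\theta y}{k^2}=\frac{1-\theta}\varepsilon,\qquad k\eta'=(1-\theta)(\eta-2)-\theta,\qquad \eta(S-)=\frac52 . \tag{20}$$

**Lemma 8.** *On the free arc, $\theta<1/2$ and $2<\eta<3$.*

*Proof.* If the first claim fails, then by (17) there is a point $r$ with $\theta=1/2$ and $\theta'\le0$. There $u=y$ and $k^2=\varepsilon u$, and (14) gives $\xi\ge\frac14+\varepsilon\ge\sqrt\varepsilon$. In particular $b(r)>0$.

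For $x<r$ we have $y(x)\ge u(r)$ and $u(x)\le u(r)+M(r)$, since $u+M$ is nondecreasing. So (5) gives $P\le\rho M'M(u+M)$ at $r$. By (2), $M/u=\varepsilon b^2M/\xi^2\le1/4$, and therefore

$$\xi=\frac{bP}{\rho u^2}\le\frac12\cdot\frac14\cdot\frac54<\frac14,$$

a contradiction.

By (20), $\eta$ now decreases wherever $\eta\le2$ and increases wherever $\eta\ge3$. Either case would contradict $\eta(S-)=5/2$. ∎

**Theorem 2.** *In either model, and for every $m>0$, the minimizer in Theorem 1 is unique.*

*Proof.* Take two optimal paths, indexed so that $a_1\le a_2$. By (5), (9) and (11), the triple $(y,P,Y)$ solves a locally Lipschitz system on $(0,S)$. It is therefore enough to show that the two triples agree at one point. Suppose they never do.

At $a_1$ the values of $y$ and $P$ agree, and $U_1=\psi\ge U_2$. Hence $Y_1>Y_2$ and $U_2<\psi$ there. Just after $a_1$, the difference $u_1-u_2$ grows linearly, because $\kappa_1>0$, while $P_1-P_2=O((r-a_1)^2)$. So just after $a_1$,

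$$y_1>y_2,\qquad\Lambda_1>\Lambda_2. \tag{21}$$

Applying (10) to each path, we also have, throughout the common interval,

$$Y_2(y_1-y_2)\le P_1-P_2\le Y_1(y_1-y_2). \tag{22}$$

Suppose (21) first fails at a point $r<\min(S_1,S_2)$. If $y_1=y_2$ there, then $P_1=P_2$ by (22), so $Y_1>Y_2$ and $u_1>u_2$. This gives $(y_1-y_2)'>0$, which is impossible at a first failure.

Thus at $r$ we have $\Lambda_1=\Lambda_2$, $\Lambda_1'\le\Lambda_2'$ and $\eta_1>\eta_2$. For path 1, equality holds in (19), and $2<\eta_1<3$. If $\eta_2\le2$ or $\theta_1\le\theta_2$, the first expression in (19) gives $\Lambda_1'>\Lambda_2'$. In the remaining case, (22) gives $P_2/P_1\ge1-(\eta_1-\eta_2)$, whence

$$(\eta_1-2)\frac{P_2}{P_1}\ge\eta_2-2+(\eta_1-\eta_2)(3-\eta_1)>\eta_2-2 .$$

Now the second expression in (19) gives $\Lambda_1'>\Lambda_2'$. Each case is contradictory, so (21) holds up to $\min(S_1,S_2)$. Since $y_1\to0$ at $S_1$ and $\Lambda_2\to\infty$ at $S_2$, it follows that $S_1=S_2=S$.

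Near $S$ put $\tau=-\log(S-r)$, $\omega=\sqrt y/(S-r)$ and $q=(S-r)/k=\omega^{-1}\sqrt{\eta/\theta}$. By (14) and (20), both paths solve

$$\frac{d\theta}{d\tau}=\frac{\theta(1-\theta)}D\Big(q\gamma\Big(1+\frac2\eta\Big)-2(S-r)b(r)\Big),$$

$$\frac{d\eta}{d\tau}=q\big((1-\theta)(\eta-2)-\theta\big),\qquad \frac{d\omega}{d\tau}=\omega-\frac12\sqrt{\theta/\eta},$$

and both converge to $(1/3,\,5/2,\,1/\sqrt{30})$. The limiting Jacobian $J$ is triangular with diagonal entries $9$, $10$ and $1$.

The difference $z$ of the two solutions satisfies $dz/d\tau=(J+o(1))z$. Since all eigenvalues of $J$ are positive, some positive definite quadratic form in $z$ is nondecreasing for large $\tau$. As $z\to0$, we get $z=0$ there. The two triples therefore agree near $S$, a contradiction. ∎

## 7. Comparison with the hard threshold in the driftless model

Without drift the minimizer can be computed completely. We measure regularity by the squared coefficient of variation,

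$$\mathrm{CV}^2=\frac{\operatorname{Var}(T)}{E(T)^2}=\frac{2v(0)}{m^2}-1 .$$

For a hard threshold, (4) with $M=r^2/2$ and $M_2=r^4/24$ gives $\mathrm{CV}^2=2/3$.

Since $\xi=0$, equation (14) shows that $\theta$ can only move away from $1/3$. By (17), $\theta=1/3$ on the whole free arc. The identity in (7) then makes all the relations (17) exact.

On $[0,a]$ we have $u=m-r^2/2$ and $v'=-mr+r^3/6$. At $a$ we have $v=4u^2/3$, so

$$P(a)=(vu'-uv')(a-)=\tfrac13\,a\,u(a)\,\big(a^2-u(a)\big).$$

Write $S-a=ca$. From the right, $u(a)=c^2a^2/40$ and $P(a)=u(a)^2ca/15$. Equating the two values of $P(a)$ gives a cubic equation for $c$. The remaining constants follow from (18), $m=u(a)+a^2/2$ and $v(0)=v(a)+ma^2/2-a^4/24$.

**Corollary 1.** *Let $c\approx4.5712$ be the positive root of $c^3+5c^2=200$. For Brownian motion started and reflected at $0$, every firing mechanism of Section 2 with finite mean satisfies*

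$$\mathrm{CV}^2\ \ge\ \frac{5(c^4+160)}{3(c^2+20)^2}\approx0.5946 .$$

*Equality holds exactly for the mechanisms of the form in Theorem 1 with*

$$S=(1+c)a,\qquad \kappa=\frac{20-c}{c^2a},\qquad \alpha(r)=\frac{21}{(S-r)^2},\qquad a>0,$$

*for which $E(T)=a^2(1+c^2/20)$.*

The best soft threshold thus removes about 11% of the variance of the hard threshold.

## 8. Discussion

In the radial OU neuron a suitably randomized firing rule is more precise than the deterministic one, at every firing rate. Theorems 1 and 2 also mark a limit of the model of [6]. Once the leak rate and the mean ISI are fixed, a variance below $4m(2y_*-m)$ cannot be reproduced by any hazard of the kind considered here. For (1) we have not found closed expressions for $y_*$, $a$ or $S$. The results concern the LIF model, and make no claim about how well it approximates the ML.

Nothing above relies on the numerical comparison in [6] that prompted the question. The hard threshold $2.97$ quoted there appears to solve $2M(S)=447$, with the mean ISI in milliseconds. With the leak rate $0.0094$ per ms, that mean is about $4.2$ in the time unit of (1), and the matching threshold is about $1.74$.

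Two questions remain open. First, the optimal mechanism is not monotone, because of its atom, whereas the hazards fitted in [6, 9] increase with the state. We do not know the most regular increasing hazard. Second, as noted in [6], the ML returns after a spike to the edge of the subthreshold region. A reset away from the origin changes the obstacle $\psi$, and the problem would need a new analysis.

## Appendix. Formula (16) and the proof of Lemma 6

Write $\partial=k\,d/dr$. The definitions, (13) and the first relation in (14) give

$$\partial\theta=\theta\big(\varepsilon-(1-\theta)\nu\big),\qquad 2k'=3\varepsilon-(1-\theta)(1+\nu),$$

$$\partial\varepsilon=\varepsilon(2k'+\nu-\varepsilon),\qquad \partial\xi=\xi k'-\beta .$$

Differentiating $D\nu=2\xi-\gamma+3\varepsilon$, and using this relation again to eliminate $\xi$, we get

$$2D\,\partial\nu=4\,\partial\xi+6\,\partial\varepsilon-6(1+\nu)\,\partial\theta=\gamma(1-\theta)(\nu^2-1)+6\varepsilon\big((1+\theta)\nu-1+\theta\big)+3\varepsilon^2-4\beta .$$

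Since $u'=-k\nu/(2\varepsilon)$,

$$2\varepsilon(Lu+1)=-\partial\nu+\nu(\nu+k'-\xi-\varepsilon)+2\varepsilon=-\partial\nu+\nu(2\varepsilon-\theta-\theta\nu)+2\varepsilon .$$

Multiplication by $2D$ gives (16).

Below we use $0<\varepsilon\le1-\theta$ repeatedly. For $\theta<1/2$, inequality (15) reads

$$4\beta\ge2(1-2\theta)(1-\theta+D\nu)-(6-4\theta)\varepsilon . \tag{23}$$

As $\beta\ge0$, this remains true when its right side is multiplied by any number in $[0,1]$.

*Proof of (a).* Here $\nu=0$, and

$$4D\varepsilon u''=W-4D\varepsilon\ge\gamma(1-\theta)+4\beta+3\varepsilon(1-\theta).$$

This is positive if $\theta\ge1/3$. If $\theta<1/3$, use (23) with the factor $(1-3\theta)/(2-4\theta)$. The right side is then at least $2\theta\varepsilon/(1-2\theta)>0$.

*Proof of (b).* Put $Z=D\nu\ge0$. By (2), $-bu'\le1/2$, which says $\xi\nu\le\varepsilon$. By (14) this is $Z(Z+\gamma-3\varepsilon)\le2D\varepsilon$. Together with $6\varepsilon Z\le Z^2+9\varepsilon^2$, it gives

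$$Z^2+2\gamma Z\le4D\varepsilon+9\varepsilon^2\le(13+3\theta)\varepsilon . \tag{24}$$

Since $1-6\theta-3\theta^2=(1+\theta)\gamma^2-\theta D^2$, formula (16) becomes

$$W=\gamma(1-\theta)-2\theta Z-\theta Z^2+4\beta+\varepsilon(10+6\theta-3\varepsilon)+\big[(1+\theta)\gamma^2\nu^2+2\gamma\nu\varepsilon\big].$$

The bracket is at least $-\varepsilon^2$, and it is nonnegative when $\gamma\ge0$.

If $\theta\le1/3$, then $\gamma\le0$, and (23) and (24) give

$$W\ge(1-\theta)^2-2\gamma Z-\theta Z^2+14\theta\varepsilon\ge(1-\theta)^2+\theta\big(14\varepsilon-Z^2-2\gamma Z\big)>0 .$$

If $1/3<\theta<1/2$, then (23) with the factor $1/2$ gives

$$W\ge\theta(1-\theta)+(1-4\theta)Z-\theta Z^2+(4+11\theta)\varepsilon .$$

By (24),

$$(13+3\theta)W\ge\theta(1-\theta)(13+3\theta)+(5-47\theta+54\theta^2)Z+(4-2\theta-3\theta^2)Z^2\ge\frac{28}9-\frac{21}4Z+\frac94Z^2 .$$

The last expression is positive because $(21/4)^2<28$.

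If $\theta\ge1/2$, then $W\ge\gamma(1-\theta)-2\theta Z-\theta Z^2+(7+9\theta)\varepsilon$. Since $7+9\theta\ge(1+\theta)(13+3\theta)/2$, inequality (24) gives

$$W\ge\gamma(1-\theta)+(3\theta^2-1)Z+\tfrac12(1-\theta)Z^2\ge\tfrac12(1-\theta)(1-Z+Z^2)>0 .\qquad∎$$
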